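# A zero–one law characterizes the equivalence of the two expected average cost criteria for tight semi-Markov control processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider semi-Markov control processes with Borel state and action spaces. The occupation measures of each policy are assumed to satisfy a setwise tightness condition, and unbounded costs are controlled by a drift inequality. Sojourn times are regular, uniformly integrable at each state, and have means bounded away from zero and infinity. We prove that the ratio-average and time-average criteria have the same optimal value at a given state, for all such costs and sojourn times, if and only if the maximal probability of every shift-invariant event is zero or one. No ergodicity, compactness or continuity is assumed, and the optimal cost may depend on the initial state. Examples show that neither tightness nor uniform integrability can be omitted.

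**Key Words:** Semi-Markov control models, Borel state space, ratio-average cost, time-average cost, multichain models, zero–one law.

## 1. The model

The long-run cost of a controlled semi-Markov process is measured in two ways. The *ratio-average* criterion stops the process after $n$ jumps and divides the expected cost by the expected elapsed time. The *time-average* criterion stops it at a deterministic time $t$ and divides the expected cost by $t$. The first is easier to analyse, while the second is what one usually means by cost per unit time.

Ross [16], Schäl [17] and Jaśkiewicz [12] gave recurrence and ergodicity conditions under which one criterion may replace the other. We determine exactly when this is possible, among the models in which no policy lets mass escape (assumptions (**D**) and (**T**) below). Earlier work is discussed at the end of this section.

Let $X$ and $A$ be Borel spaces, and let $K\subset X\times A$ be a Borel set with sections $A(x)$. We require only that $K$ contain the graph of a Borel map from $X$ to $A$. An action $a\in A(x)$ taken in state $x$ has expected cost $c(x,a)$, where $c$ is Borel. The next state and the sojourn time $T\in[0,\infty)$ are drawn from a Borel stochastic kernel $G(dy,ds|x,a)$, and they may be dependent. The first marginal $q(dy|x,a)$ of $G$ is the *transition law*. We write
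$$\tau(x,a):=E^a_xT,\qquad qu(x,a):=\int_X u(y)\,q(dy|x,a).$$
Functions on $X$ are also regarded as functions on $K$.

The states, actions and sojourn times are denoted by $x_n,a_n,\Delta_n$. The history $h_n=(x_0,a_0,\Delta_0,\ldots,x_n)$ generates the $\sigma$-algebra $\mathcal F_n$, and all stopping times refer to this filtration. A *policy* $\pi\in\Pi$ is a sequence of Borel stochastic kernels $\pi_n(\cdot|h_n)$ concentrated on $A(x_n)$. Together with an initial state $x$, it determines a probability $P^\pi_x$ on trajectories, with expectation $E^\pi_x$.

**Remark 1:** Additional private randomization produces no new laws of trajectories, because one may take for $\pi_n$ the conditional law of $a_n$ given $h_n$ (see [6], Section 3.5). The same argument, with the sojourn times deleted from the histories, shows that the set of possible laws of $(x_n,a_n)_{n\ge0}$ depends on $G$ only through $q$.

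Put
$$Z_n:=\sum_{k<n}c(x_k,a_k),\qquad S_n:=\sum_{k<n}\tau(x_k,a_k),\qquad T_n:=\sum_{k<n}\Delta_k,$$
and $n_t:=\inf\{n:T_n>t\}$. Note that $E^\pi_xT_n=E^\pi_xS_n$. As in [12], the two criteria are
$$J(x,\pi):=\limsup_{n\to\infty}\frac{E^\pi_xZ_n}{E^\pi_xT_n},\qquad j(x,\pi):=\limsup_{t\to\infty}\frac{E^\pi_xZ_{n_t}}{t}.\tag{1}$$
Their infima over $\Pi$ are denoted by $J^*(x)$ and $j^*(x)$.

Fix a Borel function $V:X\to[1,\infty)$ and a Borel set $C\subset X$. We make two assumptions on the transition law.

**D** Drift condition: there are a Borel function $W:X\to[0,\infty)$ and $\eta>0$ such that
$$qW\le W-V+\eta1_C\quad\text{on }K,$$
and $E^\pi_xW(x_n)/n\to0$ for all $x$ and $\pi$.

**T** Tightness condition: for all $x$ and $\pi$, and all Borel sets $D_l\downarrow\emptyset$,
$$\lim_{l\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k<n}E^\pi_x[V(x_k);\,x_k\in D_l]=0.$$

A pair $(c,G)$, where $G$ has first marginal $q$, is called *admissible data* if it satisfies the next three conditions.

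**B** Bounds: $|c|\le LV$ and $b\le\tau\le B$ for some positive constants $L,b,B$.

**R** Regularity: there is $\beta>0$ such that $E^a_x\min\{T,1\}\ge\beta$ for all $x\in C$ and $a\in A(x)$.

**U** Uniform integrability: for each $x\in X$, $\ \lim_{M\to\infty}\sup_{a\in A(x)}E^a_x(T-M)^+=0$.

The set $C$ need not be small. For bounded costs one may take $V\equiv1$ and $C=X$, and then (**D**) holds trivially with $W\equiv0$ and $\eta=1$. Condition (**R**) is equivalent to the regularity condition of [12]. Condition (**U**) is automatic for finite action sets.

For $V\equiv1$, condition (**T**) holds in each of the following cases.

* The state space is finite, and the action sets are arbitrary.
* The state space is countable, and the averaged state distributions are tight for each policy and initial state.
* There is a Borel function $u:X\to[0,\infty)$ with $\sup_kE^\pi_xu(x_k)<\infty$ for all $x,\pi$, and for each $M$ a finite measure $m_M$ such that $q(\cdot|y,a)\le m_M$ whenever $u(y)\le M$. Indeed, $P^\pi_x(x_{k+1}\in D)\le m_M(D)+E^\pi_xu(x_k)/M$.

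Thus the model may be periodic and may have many recurrent classes. The ergodicity assumptions of [12] imply (**D**) and (**T**), as shown in Remark 2. Condition (**T**) does exclude, for example, queues that some policy makes unstable.

Ross [16] proved that the two costs of a stationary policy agree under a recurrence condition. The time-average optimization problem was studied by Yushkevich [21]. Schäl [17] proved equality of the optimal costs for countable state spaces under stability assumptions. Jaśkiewicz [12] treated Borel state spaces with compact action sets, continuous data and $V$-geometric ergodicity. The arguments of [12, 17] use the optimality equation with a constant optimal cost. That equation was later obtained without compactness and continuity, still under geometric ergodicity [13]. Feinberg [8] studied both criteria in finite multichain models, where they can differ.

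For discrete-time Borel models without continuity, Yu used majorization conditions similar to the third case above [19]. She also proved that the optimal cost is constant almost everywhere under a reachability condition [20]. Equality of the expected and pathwise discrete-time values is known for finite state spaces with arbitrary action sets [7, 1], and for compact models under equicontinuity assumptions [18]. Theorem 2 below is a result of this kind. The equivalence theorems cited above give sufficient conditions, whereas the condition in Theorem 1 is also necessary.

## 2. Main results

A Borel set $I\subset K^\infty$ is *invariant* if
$$(z_0,z_1,z_2,\ldots)\in I\iff(z_1,z_2,\ldots)\in I.$$
We identify $I$ with the event $\{(x_n,a_n)_{n\ge0}\in I\}$ and put
$$p_x(I):=\sup_{\pi\in\Pi}P^\pi_x(I).$$
By Remark 1, this number depends only on $q$.

For given data, let $\Omega_0$ be the invariant event on which the finite limits
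$$\xi:=\lim_{n\to\infty} Z_n/n,\qquad\theta:=\lim_{n\to\infty} S_n/n$$
exist. On $\Omega_0$ put $\rho:=\xi/\theta$, and let $I_\gamma:=\Omega_0\cap\{\rho\le\gamma\}$.

**Theorem 1:** *Assume* (**D**, **T**) *and fix $x\in X$. The following statements are equivalent.*

(a) *$J^*(x)=j^*(x)$ for all admissible data.*

(b) *For every Borel set $D\subset X$, $J^*(x)=j^*(x)$ for the cost $1_{X\setminus D}$ and the deterministic sojourn time $1+1_D$.*

(c) *$p_x(I)\in\{0,1\}$ for every invariant event $I$.*

(d) *$p_x(x_n\in D\text{ for all large }n)\in\{0,1\}$ for every Borel set $D\subset X$.*

*If they hold, then for any admissible data the common value is*
$$g(x):=\inf\{\gamma:\ p_x(I_\gamma)>0\},$$
*and for each $\varepsilon>0$ a single policy is $\varepsilon$-optimal at $x$ for both criteria.*

*The implications* (b)$\Rightarrow$(c)$\Leftrightarrow$(d) *hold without* (**D**) *and* (**T**).

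The second theorem describes both values whether or not the zero–one law holds. Call a policy *convergent* at $x$ if $P^\pi_x(\Omega_0)=1$, and let $\Pi_0(x)$ be the set of such policies.

**Theorem 2:** *Assume* (**D**, **T**) *and let the data be admissible. Then for every $x$ the set $\Pi_0(x)$ is nonempty, and*
$$J^*(x)=\inf_{\pi\in\Pi_0(x)}\frac{E^\pi_x\xi}{E^\pi_x\theta},\qquad j^*(x)=\inf_{\pi\in\Pi_0(x)}E^\pi_x\Big(\frac\xi\theta\Big).$$
*Neither value changes if $\limsup$ is replaced by $\liminf$ in* (1).

**Corollary:** *Under the assumptions of Theorem 2, if one of the functions $J^*$, $j^*$ is constant on $X$, then $J^*=j^*$.*

The main work is the proof of Theorem 2. We pass from occupation measures to a stationary Markov chain, as in [3, 14, 19]. We then apply the ergodic theorem to this chain and switch to it at a suitable moment, following Venel and Ziliotto [18]. Without compactness or continuity, the chain need not be induced by any policy. We show that some policy nevertheless imitates it forever with high probability. This step uses Mazur's theorem and an approximation by closed events in the style of Dubins and Savage [5].

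In parts 1 and 2 below, we assume (**D**, **T**) and fix admissible data.

**1. Comparison of the two clocks.** Fix $x$ and $\pi$, and write $P,E$ for $P^\pi_x,E^\pi_x$. Summing the drift inequality gives, for every stopping time $\sigma$, every $m\ge0$ and every $\Gamma\in\mathcal F_m$,
$$E\Big[\sum_{m\le k<\sigma}V(x_k);\Gamma\Big]\le EW(x_m)+\eta E\Big[\sum_{m\le k<\sigma}1_C(x_k);\Gamma\Big],\tag{2}$$
where $EW(x_m)\le W(x)+\eta m$. Put
$$\Sigma_n:=\sum_{k<n}V(x_k),\qquad\kappa:=2\eta/\beta,\qquad m_t:=\lceil\kappa t\rceil,\qquad\hat n_t:=\min\{n_t,m_t\}.$$

**Lemma 1:**

(a) *The variables $\Sigma_n/n$ are uniformly integrable, and $\limsup_nE[\Sigma_n/n;\Gamma]\le\eta P(\Gamma)$ for every event $\Gamma$.*

(b) $E\max_{m\le n}|T_m-S_m|=o(n)$.

(c) *$E\Sigma_{n_t}<\infty$ for each $t$. As $t\to\infty$, $P(n_t>m_t)\to0$ and $E(\Sigma_{n_t}-\Sigma_{\hat n_t})=o(t)$.*

(d) $E|S_{\hat n_t}-t|=o(t)$.

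*Proof:* (a) Each $\Sigma_n$ is integrable by (2), and
$$E[\Sigma_n/n;\Gamma]\le lP(\Gamma)+\frac1n\sum_{k<n}E[V(x_k);V(x_k)>l].$$
Condition (**T**) with $D_l=\{V>l\}$ now gives uniform integrability. The second assertion follows from (2) when $\Gamma\in\mathcal F_m$. Uniform integrability extends it to all events by approximation.

(b) Let $\delta>0$. The analytic sets $\{y:\sup_aE^a_y(T-M)^+>\delta\}$, $M=1,2,\ldots$, decrease to $\emptyset$ by (**U**). They contain decreasing Borel sets with the same probabilities under the law of every $x_k$, so (**T**) applies to them. Since $E^a_y(T-M)^+\le B$, for large $M$ we obtain
$$\limsup_n\frac1n\sum_{k<n}E(\Delta_k-M)^+\le2\delta.$$
Split $\Delta_k$ into $\min\{\Delta_k,M\}$ and $(\Delta_k-M)^+$. Doob's inequality for the centred first parts gives
$$E\max_{m\le n}|T_m-S_m|\le2M\sqrt n+2\sum_{k<n}E(\Delta_k-M)^+,$$
which proves (b).

(c) Let $W_l:=\min\{W,l\}$. By (**D**),
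$$1\le W_l-qW_l+\eta1_C+1_{\{W>l\}}.$$
By (**R**), $\beta1_C(x_k)\le E[\min\{\Delta_k,1\}|\mathcal F_k]$. Summing along the trajectory, we get
$$n\le l+M_n+\frac\eta\beta T_n+\sum_{k<n}1_{\{W>l\}}(x_k),$$
where $M_n$ is a martingale with $M_0=0$ and bounded increments. Letting $n\to\infty$ and then $l\to\infty$, and using (**T**), we find that $E(n-\eta T_n/\beta)^+=o(n)$. Since $\eta t/\beta\le m_t/2$, it follows that $P(n_t>m_t)=P(T_{m_t}\le t)\to0$.

Next, $\sum_{k<n_t}\min\{\Delta_k,1\}\le t+1$. Hence (2) and (**R**) give
$$E\sum_{m_t\le k<n_t}V(x_k)\le EW(x_{m_t})+\frac\eta\beta(t+1)P(n_t>m_t).$$
The right side is finite, and it is $o(t)$ by (**D**).

(d) On $\{n_t\le m_t\}$ we have $T_{n_t-1}\le t<T_{n_t}$, so
$$|S_{\hat n_t}-t|\le B+\max_{m\le m_t}|T_m-S_m|.$$
On the complement, $|S_{\hat n_t}-t|\le Bm_t+t$. Apply (b) and (c). $\Box$

In particular, the costs in (1) are well defined, and
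$$EZ_{n_t}=EZ_{\hat n_t}+o(t).\tag{3}$$

**Lemma 2:**

(a) *$|\xi|\le L\eta$ almost surely on $\Omega_0$.*

(b) *If $\pi\in\Pi_0(x)$, then $J(x,\pi)=E\xi/E\theta$ and $j(x,\pi)=E\rho$, and both upper limits in* (1) *are limits.*

(c) *For each real $\gamma$ there is a constant $H_\gamma$, independent of $x$ and $\pi$, such that*
$$\max\{J(x,\pi),j(x,\pi)\}\le\gamma+H_\gamma\,(1-P^\pi_x(I_\gamma)).$$

*Proof:* Fatou's lemma and Lemma 1(a), applied to $\Gamma=\{\liminf\Sigma_n/n>\eta\}$, show that this event is null. This gives (a).

Since $\hat n_t\to\infty$, we have $Z_{\hat n_t}/S_{\hat n_t}\to\rho$ on $\Omega_0$. By Lemma 1(d), $Z_{\hat n_t}/t\to\rho$ in probability on $\Omega_0$. Moreover, $|Z_n|\le L\Sigma_n$ and $|Z_{\hat n_t}|\le L\Sigma_{m_t}$. Uniform integrability and (3) now give (b). Using also the second assertion of Lemma 1(a), we get
$$j(x,\pi)\le\gamma P(I_\gamma)+L\eta\kappa(1-P(I_\gamma))$$
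and
$$\limsup_n\frac1nE(Z_n-\gamma S_n)\le(L\eta+|\gamma|B)(1-P(I_\gamma)).$$
Since $ES_n\ge bn$, these inequalities imply (c). $\Box$

**2. Imitation of a stationary chain.** Fix $x$ and $\pi$, numbers $t_i\to\infty$, and stopping times $\sigma,\sigma_1,\sigma_2,\ldots$ with $\sigma_i\le\text{const}\cdot t_i$. The time $\sigma$ may be infinite. Let $\mathcal L$ be the space of Borel functions $\psi$ on $K$ for which $\psi/V$ is bounded, and define
$$\nu_i(\psi):=\frac1{t_i}E^\pi_x\sum_{\sigma\le k<\sigma_i}\psi(x_k,a_k),\qquad\psi\in\mathcal L.$$
These sequences are bounded by (2). Let $\nu(\psi)$ be the limit of $\nu_i(\psi)$ along a fixed free ultrafilter. Then $\nu$ is a positive linear functional on $\mathcal L$. It need not be a measure on $K$.

**Lemma 3:**

(a) *The formula $\mu(D):=\nu(1_D)$ defines a finite measure on $X$ with $\mu(V)<\infty$. For each $\psi\in\mathcal L$ there is $\bar\psi\in L^1(\mu)$ such that $\nu(u\psi)=\mu(u\bar\psi)$ for all bounded Borel $u$ on $X$.*

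(b) *There is a stochastic kernel $Q$ on $X$ such that, for every bounded Borel $u$, we have $Qu=\overline{qu}$ $\mu$-a.e. and $\mu(Qu)=\nu(qu)=\mu(u)$.*

*Proof:* (a) By (**T**), $\nu(V1_{D_l})\to0$ whenever $D_l\downarrow\emptyset$. So $D\mapsto\nu(\psi1_D)$ is countably additive for each $\psi\in\mathcal L$. It is absolutely continuous with respect to $\mu$, because
$$\nu(V1_D)\le l\mu(D)+\nu(V1_{\{V>l\}})\quad\text{for all }l.$$
Take its density as $\bar\psi$. Monotone convergence gives $\mu(V)\le\nu(V)<\infty$.

(b) Since $\{\sigma\le k<\sigma_i\}\in\mathcal F_k$, telescoping gives $|\nu_i(qu)-\nu_i(u)|\le2\sup|u|/t_i$. Thus $\nu(qu)=\mu(u)$.

The map $u\mapsto\overline{qu}\in L^\infty(\mu)$ is linear, positive and preserves constants. If $u_l\downarrow0$, then $\overline{qu_l}\downarrow0$ a.e., because the integrals $\mu(u_l)$ tend to zero. On a Borel space, every map with these properties is represented by a stochastic kernel. This is the construction used for regular conditional distributions; see [9]. $\Box$

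**Lemma 4:** *There are Borel functions $\bar\xi:X\to[-L\eta,L\eta]$ and $\bar\theta:X\to[b,B]$ with the following properties.*

(a) *For each $\varepsilon\in(0,1/2)$ there are a Borel set $Y$ with $\mu(X\setminus Y)\le\varepsilon$, a policy $\pi^\varepsilon$ and a stopping time $\zeta$ such that, for every $y\in Y$,*
$$P^{\pi^\varepsilon}_y(\zeta<\infty)\le2\varepsilon,$$
*and $P^{\pi^\varepsilon}_y$-almost surely on $\{\zeta=\infty\}$ the event $\Omega_0$ occurs, with $|\xi-\bar\xi(y)|\le\varepsilon$ and $|\theta-\bar\theta(y)|\le\varepsilon$.*

(b) *With $\bar\rho:=\bar\xi/\bar\theta$,*
$$\mu(\bar\xi)=\nu(c),\qquad\mu(\bar\theta)=\nu(\tau),\qquad\nu(\tau\cdot q\bar\rho)=\nu(c).$$

*Proof:* We may assume $\mu\ne0$. Fix finite Borel versions of $\bar c$ and $\bar\tau$, with $b\le\bar\tau\le B$.

*Step 1. The stationary chain.* Let $\mathbb P_y$ be the law of the Markov chain $(y_k)$ with kernel $Q$ and $y_0=y$. The finite measure $\mathbb P_\mu:=\int\mathbb P_y\,\mu(dy)$ is stationary. By the ergodic theorem for stationary Markov chains ([15], Section 17.1), there are finite Borel functions $\bar\xi$ and $\bar\theta$, with $b\le\bar\theta\le B$, such that $\mathbb P_\mu$-a.e.
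$$\frac1n\sum_{k<n}\bar c(y_k)\to\bar\xi(y_0),\qquad\frac1n\sum_{k<n}\bar\tau(y_k)\to\bar\theta(y_0).$$
These limits are the conditional expectations of $\bar c(y_0)$ and $\bar\tau(y_0)$ given the invariant $\sigma$-algebra. The bound on $\bar\xi$ is proved in Step 5 and is not used before then.

The variables $V(y_k)$ are identically distributed and integrable. Hence $V(y_k)\le k+1$ for all large $k$ almost everywhere, and $\sum_k(k+1)^{-2}\mu(V^21_{\{V\le k+1\}})<\infty$. It follows that, $\mathbb P_\mu$-a.e.,
$$\sum_kV(y_k)^2/(k+1)^2<\infty.\tag{4}$$

We also need a reference measure on $K$. Let
$$\Lambda:=\sum_{k\ge0}2^{-k-1}P^\pi_x((x_k,a_k)\in\cdot),$$
and disintegrate it as $\lambda(dy)\Lambda(da|y)$, with $\Lambda(A(y)|y)=1$ for all $y$. Each $\nu_i$ has a bounded density $r_i\ge0$ with respect to $\Lambda$. Consequently $\mu$ has a density $f$ with respect to $\lambda$. Also,
$$\Lambda(q1_D)\le2\lambda(D)\quad\text{for all Borel }D.\tag{5}$$

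*Step 2. A countable code.* Call a sequence $(y_k)$ of states *good* if:

* $f(y_k)>0$ for every $k$;
* (4) holds;
* the averages of $\bar c(y_k)$ and $\bar\tau(y_k)$ converge, and their limits lie in the same intervals $[l\varepsilon,(l+1)\varepsilon)$, $l\in\mathbb Z$, as $\bar\xi(y_0)$ and $\bar\theta(y_0)$, respectively.

By Step 1, $\mathbb P_\mu$-almost every sequence is good. Define
$$o_k(y):=\Big(\lfloor(k+1)\bar c(y)\rfloor,\ \lfloor(k+1)\bar\tau(y)\rfloor,\ \lceil V(y)\rceil,\ 1_{\{f>0\}}(y),\ \lfloor\bar\xi(y)/\varepsilon\rfloor,\ \lfloor\bar\theta(y)/\varepsilon\rfloor\Big),$$
and call $(o_k(y_k))_{k\ge0}$ the *code* of the sequence. The code determines $\bar c(y_k)$ and $\bar\tau(y_k)$ up to $1/(k+1)$. Therefore a sequence is good exactly when its code lies in a certain Borel subset of the Polish space $(\mathbb Z^6)^\infty$. By inner regularity, this subset contains a closed set $\mathcal E$ with
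$$\mathbb P_\mu(\text{code}\notin\mathcal E)\le\varepsilon^2.\tag{6}$$

For a string $s\in(\mathbb Z^6)^k$, $k\ge0$, put
$$v_s(y):=\mathbb P_y\big((s,o_k(y_0),o_{k+1}(y_1),\ldots)\in\mathcal E\big).$$
There are countably many such functions, and the Markov property gives
$$v_s(y)=Qv_{s'}(y),\qquad\text{where }s'=(s,o_k(y)).\tag{7}$$
Moreover, $v_s(y)=0$ if $f(y)=0$, or if $s'$ is not an initial segment of an element of $\mathcal E$.

*Step 3. Approximation of one transition.* Enumerate the functions $1$, $c$, $\tau$ and all $qv_s$ as $\psi_0=1,\psi_1,\psi_2,\ldots$. Use the versions $\bar1=1$ and $\overline{qv_s}=Qv_s$. Put
$$R_i\psi(y):=\int\psi(y,a)r_i(y,a)\Lambda(da|y).$$
For bounded Borel $u$ we have $\lambda(uR_i\psi)=\nu_i(u\psi)$. So by Lemma 3(a), $R_i\psi\to f\bar\psi$ weakly in $L^1(\lambda)$ along the ultrafilter.

By Mazur's theorem, convex sets in $L^1(\lambda)^{m+1}$ have the same weak and norm closures. Hence for each $m$ there is a finite convex combination $r^m$ of the densities $r_i$ such that
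$$\Big\|\int\psi_l(\cdot,a)r^m(\cdot,a)\Lambda(da|\cdot)-f\bar\psi_l\Big\|_{L^1(\lambda)}\le2^{-m},\qquad l=0,\ldots,m.$$
These errors are summable in $m$, so for each $l$ we have convergence $\lambda$-a.e.

Let $\varphi_m(da|y)$ be the measure $r^m(y,a)\Lambda(da|y)$ normalized to a probability. If its mass is zero, take $\Lambda(da|y)$ instead. There is then a Borel set $X_1\subset\{f>0\}$, with $N:=\{f>0\}\setminus X_1$ of $\lambda$-measure zero, such that
$$\lim_{m\to\infty}\int\psi_l(y,a)\varphi_m(da|y)=\bar\psi_l(y)\qquad\text{for all }y\in X_1\text{ and all }l.\tag{8}$$

*Step 4. The policy.* Let $s_k$ be the code of $(x_0,\ldots,x_{k-1})$, so that $s_0=\emptyset$. At step $k$, the policy $\pi^\varepsilon$ acts as follows.

* If $x_k\notin X_1$, it uses $\Lambda(\cdot|x_k)$.
* If $x_k\in X_1$, it uses $\varphi_m(\cdot|x_k)$. Here $m$ is the least index for which the integrals in (8) at $y=x_k$, for the three functions $c$, $\tau$ and $qv_{s_{k+1}}$, are within $\varepsilon2^{-k-1}$ of their limits.

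This rule is Borel. Let $\zeta$ be the first $k$ for which $s_{k+1}$ is not an initial segment of an element of $\mathcal E$.

The conditional law of $a_k$ is always absolutely continuous with respect to $\Lambda(\cdot|x_k)$. By (5) and induction, if $x_0$ has law $\lambda$, then the law of each $x_k$ is absolutely continuous with respect to $\lambda$. So, for $\lambda$-almost every initial state $y$, the process almost surely never visits $N$. Let $Y$ be the set of such states $y$ that also satisfy $v_\emptyset(y)\ge1-\varepsilon$. By (6), Markov's inequality and $\mu\ll\lambda$, we have $\mu(X\setminus Y)\le\varepsilon$.

Fix $y\in Y$. Almost surely,
$$E^{\pi^\varepsilon}_y[v_{s_{k+1}}(x_{k+1})|\mathcal F_k]\ge v_{s_k}(x_k)-\varepsilon2^{-k-1}.$$
For $x_k\in X_1$ this follows from (7) and the choice of $m$. For $f(x_k)=0$ the right side is negative. Since $v_{s_k}(x_k)\le1_{\{\zeta>k\}}$, we obtain
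$$P^{\pi^\varepsilon}_y(\zeta>k)\ge v_\emptyset(y)-\varepsilon\ge1-2\varepsilon\qquad\text{for all }k.$$

On $\{\zeta=\infty\}$ the code of $(x_k)$ belongs to $\mathcal E$, because $\mathcal E$ is closed. So the sequence $(x_k)$ is good, and almost surely it stays in $X_1$. On this event the conditional means of $c(x_k,a_k)$ and $\tau(x_k,a_k)$ given $\mathcal F_k$ differ from $\bar c(x_k)$ and $\bar\tau(x_k)$ by at most $\varepsilon2^{-k-1}$.

Finally, martingale differences $d_k$ satisfy $n^{-1}\sum_{k<n}d_k\to0$ almost surely on the event
$$\sum_k(k+1)^{-2}E[d_k^2|\mathcal F_k]<\infty$$
([10], Theorem 2.18). The deviations of $c(x_k,a_k)$ and $\tau(x_k,a_k)$ from their conditional means are bounded by $2LV(x_k)$ and $B$. By (4), the theorem applies to them on $\{\zeta=\infty\}$. This proves (a).

*Step 5. The identities.* By (a) and Lemma 2(a), $|\bar\xi|\le L\eta+\varepsilon$ on $Y$. Since $\varepsilon$ is arbitrary, $|\bar\xi|\le L\eta$ $\mu$-a.e. Set $\bar\xi=0$ on the exceptional set, and delete that set from each $Y$.

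The first two identities in (b) follow from Step 1. For the third, note that $\bar\rho(y_1)=\bar\rho(y_0)$ $\mathbb P_\mu$-a.e. If $D$ is the inverse image of an interval under $\bar\rho$, then
$$\nu(|q1_D-1_D|)=\mu(1_DQ1_{X\setminus D})+\mu(1_{X\setminus D}Q1_D)=0.$$
Uniform approximation of $\bar\rho$ by step functions gives $\nu(|q\bar\rho-\bar\rho|)=0$. Since $\bar\rho(y_0)$ is bounded and invariant, we conclude that
$$\nu(\tau\cdot q\bar\rho)=\nu(\tau\bar\rho)=\mu(\bar\tau\bar\rho)=\mu(\bar\theta\bar\rho)=\mu(\bar\xi)=\nu(c).\qquad\Box$$

A failure of the imitation is detected at the finite time $\zeta$. This allows the controller to try again.

**Lemma 5:** *Let $\sigma$ be a stopping time such that $\Omega_0$ occurs $P^\pi_x$-almost surely on $\{\sigma=\infty\}$. Then some policy in $\Pi_0(x)$ agrees with $\pi$ at all steps $k<\sigma$.*

*Proof:* Fix $\varepsilon\in(0,1/2)$ and an integer $k_0$. Apply Lemma 4 with the given $\sigma$ and with $\sigma_i=t_i=i$. Then $\mu(X)=P^\pi_x(\sigma<\infty)$, and $\mu(Y)$ is a limit point of the Cesàro means of $P^\pi_x(\sigma\le k,\,x_k\in Y)$. Hence there is $k_1\ge k_0$ for which the event $\Gamma:=\{\sigma\le k_1,\ x_{k_1}\in Y\}$ satisfies
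$$P^\pi_x(\Gamma)\ge P^\pi_x(\sigma<\infty)-2\varepsilon.$$

Let $\pi'$ follow $\pi$, except that on $\Gamma$ it starts $\pi^\varepsilon$ afresh at step $k_1$. On $\Gamma$ put $\sigma':=k_1+\zeta$, where $\zeta$ is computed from the restarted trajectory. Off $\Gamma$ put $\sigma':=\max\{\sigma,k_1\}$. Then:

* $\sigma'\ge\sigma$ is a stopping time, and $(\pi',\sigma')$ satisfies the hypothesis of the lemma;
* $\pi'$ agrees with $\pi$ at all steps $k<\max\{\sigma,k_0\}$;
* $P^{\pi'}_x(\sigma'<\infty)\le4\varepsilon$.

Repeat this construction with $\varepsilon\to0$ and $k_0\to\infty$, obtaining pairs $(\pi^{(r)},\sigma^{(r)})$. Each decision rule is changed only finitely often, so there is a limiting policy. It agrees with $\pi$ before $\sigma$, and with $\pi^{(r)}$ before $\sigma^{(r)}$. Its law therefore coincides with that of $\pi^{(r)}$ on $\{\sigma^{(r)}=\infty\}$. The probabilities of these events tend to one, so the limiting policy is convergent. $\Box$

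**3. The proofs of the theorems.**

*Proof of Theorem 2:* Fix $x$ and $\pi$. For each criterion we construct convergent policies whose costs exceed the corresponding lower limit for $\pi$ by arbitrarily little. By Lemma 2(b), this suffices.

Both cases use the following construction. Take $Y,\pi^\varepsilon,\zeta$ from Lemma 4, and let $\chi$ be a bounded stopping time. Follow $\pi$ until step $\chi$. If $x_\chi\in Y$, start $\pi^\varepsilon$ afresh and declare a failure at step $\chi+\zeta$. Otherwise continue with $\pi$ and declare a failure at step $\chi$. Lemma 5, applied to this policy and its failure time, gives a policy $\pi'\in\Pi_0(x)$.

Under $\pi'$, the variables $\xi$ and $\theta$ are within $\varepsilon$ of $\bar\xi(x_\chi)$ and $\bar\theta(x_\chi)$, except on an event of probability at most $P^\pi_x(x_\chi\notin Y)+2\varepsilon$. Both pairs lie in $[-L\eta,L\eta]\times[b,B]$. Thus there is a constant $H$, depending only on $L,\eta,b,B$, such that
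$$|E^{\pi'}_x\xi-E^\pi_x\bar\xi(x_\chi)|\le H\big(\varepsilon+P^\pi_x(x_\chi\notin Y)\big),\tag{9}$$
and the same bound holds for $\theta,\bar\theta$ and for $\rho,\bar\rho$.

*The time-average cost.* Choose $t_i\to\infty$ along which $E^\pi_xZ_{n_t}/t$ tends to its lower limit $\gamma$. Define $\nu$ using $\sigma=0$ and $\sigma_i=\hat n_{t_i}$. By (3), $\nu(c)=\gamma$. For $w:=\bar\rho+H1_{X\setminus Y}$, Lemmas 3(b) and 4 give
$$\nu(\tau\cdot qw)\le\gamma+HB\varepsilon.$$

For $s\ge0$, consider the bounded stopping time $\chi(s):=\min\{k:S_k>s\}$. It equals $k+1$ for $S_k\le s<S_{k+1}$, so
$$\sum_{k<\sigma_i}\tau(x_k,a_k)w(x_{k+1})=\int_0^{S_{\sigma_i}}w(x_{\chi(s)})\,ds.$$
Taking expectations and using Lemma 1(d), we obtain
$$\nu_i(\tau\cdot qw)=\frac1{t_i}\int_0^{t_i}E^\pi_xw(x_{\chi(s)})\,ds+o(1).$$
Hence $E^\pi_xw(x_{\chi(s)})\le\gamma+(HB+1)\varepsilon$ for some $s$. With $\chi=\chi(s)$, the bound (9) for $\rho$ yields
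$$j(x,\pi')=E^{\pi'}_x\rho\le\gamma+(HB+H+1)\varepsilon.$$

*The ratio-average cost.* Choose integers $t_i\to\infty$ along which $E^\pi_xZ_n/E^\pi_xS_n$ tends to its lower limit $\gamma$. Define $\nu$ using $\sigma=0$ and $\sigma_i=t_i$. Then $\nu(c)=\gamma\nu(\tau)$. Put
$$H':=H(1+|\gamma|),\qquad w:=\bar\xi-\gamma\bar\theta+H'1_{X\setminus Y}.$$
Lemma 4 gives $\mu(w)\le H'\varepsilon$, so $E^\pi_xw(x_k)\le(H'+1)\varepsilon$ for some $k$. With $\chi=k$, (9) gives
$$E^{\pi'}_x\xi-\gamma E^{\pi'}_x\theta\le(2H'+1)\varepsilon.$$
Therefore $J(x,\pi')\le\gamma+(2H'+1)\varepsilon/b$. $\Box$

The last lemma is a controlled analogue of Blackwell's representation of invariant events by almost closed sets [2]. It uses neither (**D**) nor (**T**).

**Lemma 6:** *Let $I$ be invariant, and fix $x$, $\pi$ and $\delta\in(0,1)$. There is a Borel set $D\subset X$ such that:*

(a) *$P^\pi_x$-almost surely on $I$, $x_n\in D$ for all large $n$;*

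(b) *$p_y(I)\ge1-\delta$ for every $y\in D$;*

(c) *$(1-\delta)P^{\pi'}_x(x_n\in D\text{ for some }n)\le p_x(I)$ for every policy $\pi'$.*

*Proof:* Let $u_n(h_n)$ be the probability of $I$ for the process that starts at $x_n$ and is controlled as $\pi$ would control it after $h_n$. This is a Borel function. By invariance, it is a version of $P^\pi_x(I|\mathcal F_n)$. Lévy's theorem gives $u_n\to1_I$ almost surely.

Let $\mathcal H$ be the disjoint union of the sets $\{h_n:u_n(h_n)>1-\delta\}$. Put on its $n$th part the restriction of the law of $h_n$, multiplied by $2^{-n}$. Disintegrate this finite measure with respect to the last state of the history. We obtain a Borel set $D$ carrying the marginal measure, and a Borel kernel that assigns to each $y\in D$ a probability on the histories in $\mathcal H$ ending in $y$. If the measure is zero, take $D=\emptyset$.

Property (b) is immediate. Since $P^\pi_x(u_n>1-\delta,\ x_n\notin D)=0$ for each $n$, property (a) holds as well.

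For (c), follow $\pi'$ until the first visit to $D$, say at $y$. Draw a history from the kernel at $y$, and continue as $\pi$ would after that history. By invariance, the conditional probability of $I$ is then at least $1-\delta$. By Remark 1, the resulting law is that of a policy. $\Box$

*Proof of Theorem 1:* The data in (b) are admissible, so (a) implies (b). Clearly (c) implies (d).

(d)$\Rightarrow$(c). Suppose that $P^\pi_x(I)>0$ for some $\pi$, and take $D$ from Lemma 6. By Lemma 6(a) and (d), the process can be kept in $D$ from some step on with probability arbitrarily close to one. Lemma 6(c) gives $p_x(I)\ge1-\delta$. Since $\delta$ is arbitrary, $p_x(I)=1$.

(b)$\Rightarrow$(c). Suppose that $p:=p_x(I)\in(0,1)$. For $0<\delta<p$, choose $\pi$ with $P^\pi_x(I)\ge p-\delta$, and take $D$ from Lemma 6. Consider the data of (b) for this set. By Remark 1, the change of sojourn times does not affect the available laws of states and actions.

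Costs are nonnegative, and $Z_{n_t}\ge t$ on trajectories that never visit $D$. By Lemma 6(c),
$$j^*(x)\ge1-\frac p{1-\delta}.$$
Now put $\alpha_n:=n^{-1}\sum_{k<n}P^\pi_x(x_k\in D)$. The $n$th ratio in (1) equals $(1-\alpha_n)/(1+\alpha_n)$, and $\liminf\alpha_n\ge p-\delta$ by Lemma 6(a). Therefore
$$J^*(x)\le\frac{1-p+\delta}{1+p-\delta}.$$
Since $(1-p)/(1+p)<1-p$, a small $\delta$ gives $J^*(x)<j^*(x)$, contrary to (b).

(c)$\Rightarrow$(a). Fix admissible data. The number $g(x)$ is finite, by Lemma 2(a) and because $\Pi_0(x)\neq\emptyset$. By its definition, $\rho\ge g(x)$ almost surely under every convergent policy. Theorem 2 gives $J^*(x)\ge g(x)$ and $j^*(x)\ge g(x)$.

If $\gamma>g(x)$, then $p_x(I_\gamma)>0$, so $p_x(I_\gamma)=1$ by (c). By Lemma 2(c), for every $\varepsilon>0$ there is a policy whose two costs are both at most $\gamma+\varepsilon$. This proves (a) and the remaining assertions. $\Box$

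*Proof of Corollary:* Let one of the two functions be the constant $g$. Suppose that $p_x(I_\gamma)>0$ for some $x$ and some $\gamma<g$. By Lemma 6(a,b), there are states $y$ with $p_y(I_\gamma)$ arbitrarily close to one. By Lemma 2(c), both optimal costs are smaller than $g$ at some such state, which is a contradiction.

Thus $\rho\ge g$ almost surely for every $x$ and every $\pi\in\Pi_0(x)$. The nonnegative numbers
$$J(x,\pi)-g=\frac{E^\pi_x[\theta(\rho-g)]}{E^\pi_x\theta},\qquad j(x,\pi)-g=E^\pi_x(\rho-g)$$
are within a factor $B/b$ of each other. By Theorem 2, one of them has infimum zero over $\Pi_0(x)$. Hence so does the other, and $J^*(x)=j^*(x)=g$. $\Box$

**Remark 2:** We check that the geometrically ergodic model of [12] is covered. That model satisfies (**B**) and (**R**). Its action sets are compact, $c$ is lower semicontinuous in $a$, and $\tau$, $qV$ and all $q1_D$ are continuous in $a$. In addition, $V$ is bounded on $C$, and
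$$qV\le\lambda_0V+\eta_01_C,\qquad\tilde q(\cdot|x,a):=q(\cdot|x,a)-\delta_01_C(x)\mu_0\ge0,$$
where $\lambda_0,\delta_0\in(0,1)$, $\eta_0>0$, and $\mu_0$ is a probability on $C$. Then $\sup_nE^\pi_xV(x_n)<\infty$, and (**D**) holds with $W=V/(1-\lambda_0)$.

To prove (**T**), put $V':=V+\eta_0/\delta_0$. Both on and off $C$,
$$\tilde qV'\le\lambda_0V+\eta_0/\delta_0\le rV',\qquad r:=\frac{\lambda_0+\eta_0/\delta_0}{1+\eta_0/\delta_0}<1.$$
Given $D_l\downarrow\emptyset$, define $e^0_l:=V1_{D_l}$ and $e^{m+1}_l(y):=\max_{a\in A(y)}qe^m_l(y,a)$. The function $qu(y,\cdot)$ is continuous whenever $u$ is Borel and $u/V$ is bounded ([11], Lemma 8.3.7). By induction, the functions $e^m_l$ are Borel [4] and bounded by multiples of $V$. By dominated convergence and Dini's theorem, they decrease to zero as $l\to\infty$.

Since $qu\le\tilde qu+\mu_0(u)$ for $u\ge0$, another induction gives $e^m_l\le r^mV'+\sum_{i<m}\mu_0(e^i_l)$. Thus, for $k\ge m$,
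$$E^\pi_x[V(x_k);x_k\in D_l]\le E^\pi_xe^m_l(x_{k-m})\le r^m\sup_nE^\pi_xV'(x_n)+\sum_{i<m}\mu_0(e^i_l).$$
Letting $l\to\infty$ and then $m\to\infty$ proves (**T**).

In this model $J^*$ is constant (see the Proposition in [12]). Under (**U**), the Corollary therefore gives $j^*=J^*$. Restricting each action set to the action of a fixed nonrandomized stationary policy gives the equality of its two costs.

**Remark 3:** Condition (**U**) cannot be omitted, even with a single state. Let $A=[0,1]$ and $c\equiv-1$. Under action $a>0$, let $T=1+1/a$ with probability $a$, and $T=1$ otherwise. Under action $0$, let $T=2$. Then $\tau\equiv2$, so every policy has ratio-average cost $-1/2$. For the policy $a_n=\varepsilon2^{-n}$, all sojourn times equal one with probability at least $1-2\varepsilon$. Hence $j^*=-1$.

This example satisfies all the hypotheses printed in the arXiv version of [12]. Condition (**I**) there asks only that $P^a_x(T>t)\to0$ uniformly, which already follows from $\tau\le B$. Lemma 8 and part (a) of the Theorem in that version therefore need a stronger condition, such as (**U**).

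**Remark 4:** In Theorem 1 it is not enough to impose (**T**) on the nonrandomized stationary policies. Let $\ell_k=2^{k^2}$. In state $0$, which has cost $0$ and sojourn time $1$, the controller chooses an integer $k\ge1$. A fair coin then selects one of two paths of $\ell_k$ states, each leading back to $0$. All these paths are disjoint. States on the first path have cost $-1$ and sojourn time $1$. States on the second have cost $0$ and sojourn time $2$.

A nonrandomized stationary policy visits only finitely many states, so it satisfies (**T**). Statement (d) holds at $0$. Indeed, if the process can stay in $D$ eventually with positive probability, then $D$ contains $0$ and both paths for some $k$, and the controller may always choose this $k$.

Under any policy, the two kinds of path receive the same expected number of the first $n$ steps. Hence $J^*(0)\ge-1/3$.

Now choose $k$ at the $k$th visit to $0$, and let $\sqrt{\ell_{k-1}\ell_k}\le t\le\sqrt{\ell_k\ell_{k+1}}$. The first $k-1$ excursions take time $o(t)$, and excursion $k+1$ has not ended by time $t$. Therefore
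$$-EZ_{n_t}=\tfrac12\min\{t,\ell_k\}+\tfrac14(t-\ell_k)^++\tfrac14(t-2\ell_k)^++o(t)\ge\tfrac38t+o(t).$$
Thus $j^*(0)\le-3/8<J^*(0)$.

**Remark 5:** For an uncontrolled chain, statement (c) says that the invariant $\sigma$-algebra is trivial under $P_x$. With control, the zero–one law does not require this of each policy.

For example, let $X$ and $A$ be finite. Call a set $D$ *closed* if every $y\in D$ has an action with $q(D|y,a)=1$. Under any policy, the set of states visited infinitely often is almost surely closed. So statement (d) says that every closed set that can be reached from $x$ can be reached with probability arbitrarily close to one. This includes all communicating models and all models with deterministic transitions, where the optimal cost need not be constant.
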